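\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\slc}{\mathrm{sl}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title[The optimal activation for Lipschitz data]{The Optimal Activation for Lipschitz Data in Shallow Networks: Duality, Kakeya Constructions, and Iterated Logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
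We ask how small the $\ell^1$-norm of the outer weights of a shallow neural network can be when it fits Lipschitz data within a tolerance $\epsilon$ and the bounded activation function is chosen optimally. For labels supported in a fixed ball and arbitrarily many features in an arbitrarily large ball, the answer has order $1$ in dimension one, $\log\log(1/\epsilon)$ in dimension two, and $\epsilon^{1-d/2}$ in dimension $d\geq3$.

The plane is the critical case. There we also prove that the cost diverges, at least like $\log\log\log(1/\epsilon)$, when the features are confined to the unit disc. Hence some $C^1$ function on the disc is not an absolutely convergent sum of bounded ridge functions, and a conjecture of Liu and Zuazua holds for a suitable activation if and only if $d=1$. In dual form, the Kantorovich--Rubinstein distance on the disc is controlled by the total variation of one-dimensional projections up to an iterated logarithm, but not linearly.
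\end{abstract}

\maketitle

\section{Introduction}

A shallow neural network (NN) with activation $\sigma$ is a function
\[
x\in\R^d\longmapsto\sum_{j=1}^P\omega_j\,\sigma(a_j\cdot x+b_j).
\]
When the width $P$ is unrestricted, its size is measured by $\sum_j|\omega_j|$. Given distinct features $x_1,\dots,x_N$, labels $y_1,\dots,y_N$, a compact set $\Omega\subset\R^{d+1}$ and $\epsilon\ge0$, Liu and Zuazua \cite{LZ} study the representation problem
\begin{equation}\label{P}\tag{P$_\epsilon$}
\inf_{(\omega_j,a_j,b_j)\in\R\times\Omega}\ \sum_{j=1}^P|\omega_j|,\qquad\text{s.t. }\Big|\sum_{j=1}^P\omega_j\sigma(a_j\cdot x_i+b_j)-y_i\Big|\le\epsilon\quad(1\le i\le N).
\end{equation}
They show that its value is the same for all $P\ge N$, a condition that we always assume.

\subsection{Motivation and problem statement}
Suppose that $y_i=f(x_i)$. It is conjectured in \cite[Sec.~8]{LZ} that the value for $\epsilon=0$ is bounded, uniformly in $N$, in terms of $\|f\|_\infty$ and the Lipschitz constant of $f$. For the ReLU this fails by known results, recalled below. However, the framework of \cite{LZ} leaves the activation almost arbitrary.

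\begin{ass}\label{ass}
The function $\sigma$ is continuous, with $\sigma=0$ on $(-\infty,0]$ and $0<\sigma\le1$ on $(0,\infty)$. The set $\Omega$ is a compact neighbourhood of the origin.
\end{ass}

We have added only the normalization $\sigma\le1$. On a bounded feature domain it is achieved by multiplying $\sigma$ by a constant and modifying it outside a compact interval.

The width and the tolerance are tuned in \cite{LZ}. We treat $(\sigma,\Omega)$ as one more hyperparameter and ask:
\begin{quote}
\emph{How small can the best activation make the value of \eqref{P} on Lipschitz data? Can it make the conjecture true?}
\end{quote}
Let $B_R$ be the closed ball of radius $R$ centered at $0$, and let $\cL$ be the set of $1$-Lipschitz functions on $\R^d$ vanishing outside $B_2$. Every $1$-Lipschitz function on $B_1$ with $|f|\le1$ extends to an element of $\cL$. Define
\[
V_\epsilon(f,R)=\sup\big\{\val\eqref{P}:\ N\ge1,\ x_i\in B_R,\ y_i=f(x_i)\big\},\qquad
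\cC_d(\epsilon,R)=\inf_{(\sigma,\Omega)}\ \sup_{f\in\cL}V_\epsilon(f,R),
\]
where the infimum runs over the pairs satisfying Assumption \ref{ass}. We call $\cC_d$ the \emph{optimal cost}.

\subsection{Methodology and main results}
Set
\[
\rho_1(\epsilon)=1,\qquad\rho_2(\epsilon)=\log\log(1/\epsilon),\qquad\rho_d(\epsilon)=\epsilon^{1-d/2}\quad(d\ge3).
\]

\textit{Upper bounds.} One smooth activation achieves the cost $O(\rho_d(\epsilon))$ in every dimension, uniformly in $R$ (Theorem \ref{thm:upper}). In the plane, this comes from Radon inversion, a Kakeya maximal estimate and the John--Nirenberg inequality.

\medskip
\textit{Lower bounds.} We construct signed measures that correlate strongly with a Lipschitz function, although all their one-dimensional projections have small total variation. Such a measure obstructs all activations at once. In the plane we obtain (Theorem \ref{thm:plane})
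\begin{equation}\label{intro}
\cC_2(\epsilon,R)\ \ge\ c\,R\log\frac{\log\log(1/\epsilon)}{R}-C,\qquad1\le R\le\tfrac1{16}\log\log(1/\epsilon).
\end{equation}
At the largest $R$ this matches the upper bound, and at $R=1$ it still diverges. Table \ref{table} collects the results.

\begin{table}[h]
\begin{tabular}{|c|c|c|}
\hline
Setting & Fourier upper bound & Order of $\cC_d(\epsilon,R)$\\ \hline
$d=1$, $R\ge1$ & $1$ & $1$\\
$d=2$, $R\ge\log\log(1/\epsilon)$ & $\sqrt{\log(1/\epsilon)}$ & $\log\log(1/\epsilon)$\\
$d=2$, $R=1$ & $\sqrt{\log(1/\epsilon)}$ & between $\log\log\log\frac1\epsilon$ and $\log\log\frac1\epsilon$\\
$d\ge3$, $R\ge1$ & $\epsilon^{1-d/2}$ & $\epsilon^{1-d/2}$\\ \hline
\end{tabular}
\smallskip
\caption{The optimal cost, compared with the bound given by a cosine expansion.}\label{table}
\end{table}

\textit{Exact representation.} For $d=1$, an explicit activation satisfies the conjecture of \cite{LZ} (Proposition \ref{prop:one}). For $d\ge2$, a single $C^1$ function violates it for every activation (Corollary \ref{cor:conj}).

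\subsection{Main contributions}
The main contributions concern the plane: the sharp double logarithm, and the divergence on a fixed disc. The latter is the harder result. It requires a Kakeya-type construction that is nonnegative and has its spectrum in a cone of fixed aperture. We do not determine the exact order for fixed $R$. The other dimensions are handled by familiar methods and are included to complete the answer.

\subsection{Related works}
\textit{Norm-constrained approximation.} For the ReLU on $B_1$, Bach \cite{Bach} and Yang and Zhou \cite{YZ} bound the cost of Lipschitz functions by $O(\epsilon^{-(d+1)/2})$, the former with an extra logarithm. It is observed in \cite{YZ} that this is optimal up to logarithms. The middle column of Table \ref{table} follows from the Cauchy--Schwarz inequality, as in Bernstein's theorem on absolutely convergent Fourier series and in the work of Barron \cite{Barron}.

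\medskip
\textit{Designed activations.} Writing a dense family of profiles into one activation is an idea of Maiorov and Pinkus \cite{MP}, who used it to bound the width. We borrow it for Theorem \ref{thm:upper}.

\medskip
\textit{Quantitative Cram\'er--Wold theorems.} Bobkov and G\"otze \cite{BG} bound the Kantorovich--Rubinstein distance on $B_1$ by the power $2/(d+2)$ of its maximum over one-dimensional projections. Niles-Weed and Shkrob \cite{NS} prove that this exponent is optimal; see \cite{CFMW} for averages over projections. These results correspond to Lipschitz profiles, whereas ours correspond to bounded profiles, for which the plane becomes critical. Our bound for $d\ge3$ is an analogue of that optimality result. It uses thin ridges with vanishing moments, as do Siegel and Xu \cite{SX}.

\medskip
\textit{Harmonic analysis.} We use Bourgain's Fourier proof \cite{Bourgain} of C\'ordoba's Kakeya estimate \cite{Cordoba}. The lower bound combines the Venetian blind construction (see \cite{Falconer}), Riesz products, and the converse $L\log L$ theorem for nonnegative functions \cite{Stein69}. The windows of Lemma \ref{lem:window}, which allow these tools to work on a bounded domain, appear to be new.

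\subsection{Organization}
Sections \ref{sec:upper} and \ref{sec:lower} state the upper and lower bounds and derive their consequences. Section \ref{sec:blinds} describes the planar construction. The longer proofs are gathered in Section \ref{sec:proofs}, and Section \ref{sec:end} lists open questions. Appendix \ref{app} constructs the windows.

\subsection{Notations}
The constants $c,C>0$ depend at most on $d$, and ``small'' means below a threshold depending only on $d$. We write $e(t)=e^{2\pi it}$ and $\hat g(\xi)=\int g(x)e(-\xi\cdot x)\,dx$. The spectrum of $g$ is the support of $\hat g$. The Hilbert transform $H$ has multiplier $-i\operatorname{sign}\xi$. For a finite signed measure $p$ on $\R^d$, let $\pi_up$ be its image under $x\mapsto u\cdot x$, and put
\[
\|p\|_{\slc}=\sup_{|u|=1}\|\pi_up\|_{\TV}.
\]
Integrable functions are identified with measures. For probability measures, $d_{\rm KR}(\mu,\mu')$ is the supremum of $\int f\,d(\mu-\mu')$ over $1$-Lipschitz $f$. We fix an even Schwartz function $w$ on $\R$ with
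\[
w\ge0,\qquad w(0)>0,\qquad\textstyle\int w=1,\qquad\operatorname{supp}\hat w\subset[-\frac14,\frac14].
\]
In particular $w\le1$.

\section{Relaxation and upper bounds}\label{sec:upper}

\subsection{The relaxed problem}
For a signed measure $\mu$ on $\Omega$, let $f_\mu(x)=\int\sigma(a\cdot x+b)\,d\mu(a,b)$. By \cite[Sec.~2]{LZ}, the value of \eqref{P} is the minimum of $\|\mu\|_{\TV}$ subject to $|f_\mu(x_i)-y_i|\le\epsilon$ for all $i$.

\begin{lem}\label{lem:dual}
Let Assumption \ref{ass} hold, and let $f$ be continuous and $\epsilon\ge0$. Then
\[
V_\epsilon(f,R)=\inf\{\|\mu\|_{\TV}:\ |f_\mu-f|\le\epsilon\text{ on }B_R\}\in[0,\infty],
\]
and this is the limit of $\val\eqref{P}$ along any dense sequence of distinct features in $B_R$. If $p$ is a signed measure on $B_R$ with $\|p\|_{\slc}\le1$, then
\begin{equation}\label{cert}
V_\epsilon(f,R)\ge\int f\,dp-\epsilon\|p\|_{\TV}.
\end{equation}
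\end{lem}

\begin{proof}
A measure that is feasible on $B_R$ is feasible for every dataset. Conversely, the values along a dense sequence are nondecreasing. If they are bounded, a weak-$*$ cluster point of the minimizers is feasible at every $x_i$, hence on $B_R$, and its norm is at most their limit. Finally, $|\int\sigma(a\cdot x+b)\,dp(x)|\le1$ for all $(a,b)$. Thus $\int f_\mu\,dp\le\|\mu\|_{\TV}$, which gives \eqref{cert}.
\end{proof}

\subsection{Upper bounds}
The next two results are proved in Section \ref{sec:proofs}.

\begin{thm}\label{thm:upper}
There is a smooth, $1$-Lipschitz activation $\sigma_*$, as in Assumption \ref{ass}, with the following property. For every $d\ge1$, small $\epsilon>0$ and $R\ge1$, there is a ball $\Omega$ such that
\[
V_\epsilon(f,R)\le C\rho_d(\epsilon)\qquad\text{for all }f\in\cL.
\]
\end{thm}

\begin{rem}
The constant is independent of $R$, but the radius of $\Omega$ depends on $\epsilon$ and $R$. The theorem controls the outer weights only. In dimension one, $\Omega$ can be fixed and the tolerance removed.
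\end{rem}

\begin{prop}\label{prop:one}
Let $d=1$ and let $\Omega$ be the unit ball of $\R^2$. There is an activation satisfying Assumption \ref{ass} such that $V_0(f,1)\le C$ for all $f\in\cL$.
\end{prop}

\section{Lower bounds for all activations}\label{sec:lower}

\subsection{Certificates}
A \emph{certificate on $B_R$} is a pair $(f,p)$, where $f$ is smooth, $1$-Lipschitz and supported in $B_1$, and $p$ is a signed measure on $B_R$ with $\|p\|_{\slc}\le1$. Its \emph{value} is the right-hand side of \eqref{cert}. This value does not depend on $\sigma$ or $\Omega$, so it is a lower bound for $\cC_d(\epsilon,R)$.

\begin{thm}\label{thm:plane}
Let $d=2$, let $\epsilon>0$ be small, and put $\ell=\log\log(1/\epsilon)$. For $1\le R\le\ell/16$, there is a certificate on $B_R$ of value at least $cR\log(\ell/R)-C$.
\end{thm}

\begin{prop}\label{prop:high}
For $d\ge3$ and small $\epsilon>0$, there is a certificate on $B_1$ of value at least $c\,\epsilon^{1-d/2}$.
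\end{prop}

See Section \ref{sec:proofs} for both proofs. The cost $\cC_d$ is nondecreasing in $R$, and $V_\epsilon(f,R)\ge|f(0)|-\epsilon$. Together with Theorem \ref{thm:upper}, these facts give \eqref{intro} and the last column of Table \ref{table}.

\subsection{Exact representation and the Kantorovich--Rubinstein distance}

\begin{cor}\label{cor:conj}
For $d\ge2$, there is $f\in C^1(\R^d)$, supported in $B_1$, with the following properties.
\begin{enumerate}
\item On $B_1$, $f$ is not of the form $\sum_ng_n(u_n\cdot x)$ with Borel profiles and $\sum_n\sup|g_n|<\infty$.
\item On $B_1$, $f$ is not of the form $f_\mu$ with $\sigma$ bounded and Borel and $\mu$ a finite measure on $\R^{d+1}$.
\item For every $(\sigma,\Omega)$ satisfying Assumption \ref{ass} and every dense sequence of distinct features in $B_1$, the value of $(\mathrm P_0)$ with labels $f(x_i)$ tends to infinity with $N$.
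\end{enumerate}
\end{cor}

\begin{proof}
Take certificates $(f_n,p_n)$ on $B_1$ whose values tend to infinity. The functionals $p_n$ have unbounded norms on the Banach space of $C^1$ functions supported in $B_1$. By the Banach--Steinhaus theorem, $\sup_n|\int f\,dp_n|=\infty$ for some $f$ in that space. Since $\|p_n\|_{\slc}\le1$, this excludes the representations in (1) and (2). Point (3) follows from (2) and Lemma \ref{lem:dual}.
\end{proof}

\begin{cor}\label{cor:CW}
Let $W_d(s)$ be the supremum of $d_{\rm KR}(\mu,\mu')$ over probability measures on $B_1$ with $\|\mu-\mu'\|_{\slc}\le s$. For small $s>0$,
\[
c\,s\log\log\log\tfrac1s\le W_2(s)\le C\,s\log\log\tfrac1s,\qquad c\,s^{2/d}\le W_d(s)\le C\,s^{2/d}\quad(d\ge3).
\]
\end{cor}

\begin{proof}
In the definition of $d_{\rm KR}$ we may take $f(0)=0$, and hence $f\in\cL$. Theorem \ref{thm:upper} and \eqref{cert} give $W_d(s)\le2\epsilon+Cs\rho_d(\epsilon)$. Choose $\epsilon=s^{2/d}$.

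Conversely, let $(f,p)$ be a certificate on $B_1$ of value at least $V>0$. Subtract from $p$ a point mass on $\partial B_1$ to obtain a measure $p'$ of total mass zero. This preserves $\int f\,dp$ and at most doubles both norms of $p$. With $T=2\max\{\|p\|_{\TV},1/s\}$, the measure $p'/T$ is a difference of two probability measures on $B_1$, and $\|p'/T\|_{\slc}\le s$. Hence
\[
W_d(s)\ge(\epsilon\|p\|_{\TV}+V)/T\ge\tfrac12\min\{\epsilon,Vs\}.
\]
Take $\epsilon=\sqrt s$ if $d=2$, and $\epsilon=s^{2/d}$ if $d\ge3$.
\end{proof}

\section{Band-limited Venetian blinds}\label{sec:blinds}

We build the planar certificate from its projections. A pair $(u,t)$ labels the line $x+uy=t$, and we prescribe a nonnegative function $\nu(u,t)$ on the space of lines. It needs two properties. Its spectrum must lie in a cone, which confines the certificate to a bounded range of $y$. Its images under $(u,t)\mapsto t-uy$ must be concentrated on small sets, which makes the value large.

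\subsection{Windows and parameters}
The first property comes from a substitute for $\one_{[0,1]}$ whose Fourier transform vanishes on a neighbourhood of each nonzero integer. It is constructed in Appendix \ref{app}.

\begin{lem}\label{lem:window}
For small $\kappa>0$, there is a smooth probability density $\varphi$ on $\R$ such that
\begin{enumerate}
\item $\hat\varphi(\xi)=0$ whenever $|\xi-k|\le\kappa|k|$ for some $k\in\Z\setminus\{0\}$;
\item $\varphi(x)\le C(1+x^2)^{-1}$;
\item $\int\varphi\log(1/\varphi)\le C\kappa\log^2(1/\kappa)$.
\end{enumerate}
\end{lem}

By (1), the spectrum of $\varphi$ lies in $[-1/\kappa,1/\kappa]$, and Poisson summation gives $\sum_{n\in\Z}\varphi(x+n)=1$.

Let $\epsilon,\ell,R$ be as in Theorem \ref{thm:plane}. Put $J=\lceil\sqrt{\log(1/\epsilon)}\,\rceil$ and $j_0=\lceil e^R\rceil$, so that $3\le j_0\le J$. For a small absolute constant $c_*$ and $0\le j\le J$, define
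\[
\kappa_j=\frac{c_*}{(j+j_0)\log^2(j+j_0)},\qquad\theta_j=R\kappa_j,\qquad v_j=\sum_{i<j}\theta_i.
\]
Let $\varphi_j$ be the window with parameter $\kappa_j$. Since $R\le\log j_0\le2R$, we have $\theta_j\le1/(j+j_0)$ and $\sum_j\theta_j\le2c_*\le1$. Moreover, $\kappa_j\log^2(1/\kappa_j)\le Cc_*\log^2(1/c_*)/(j+j_0)$. We can therefore fix $c_*$ so that
\begin{equation}\label{entropy}
\sum_{i\le j}\int\varphi_i\log\frac1{\varphi_i}\le\frac1{32}\log\frac1{\theta_j}\qquad(0\le j\le J).
\end{equation}
On the other hand,
\begin{equation}\label{gain}
S:=\sum_{j=0}^J\theta_j\log\frac1{\theta_j}\ge c_*R\sum_{n=j_0}^{J}\frac1{n\log n}\ge c_*R\log\frac{\ell}{4R}\ge\frac{c_*}2R\log\frac\ell R.
\end{equation}

\subsection{The product}
Write $\kappa=\kappa_J$ and $L=\lceil\kappa^{-10}\rceil$. Set
\[
\Phi_j(s)=\sum_{n\in\Z}\varphi_j(s+nL),\qquad Z_j(u,t)=\Phi_j\big(L^{j+1}(t-v_ju)\big),\qquad M_j=\prod_{i<j}Z_i,\qquad\nu=L^{J+1}M_{J+1}.
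\]
Each $Z_j$ takes values in $[0,1]$. It is concentrated near the parallel lines $t=v_ju+nL^{-j}$, $n\in\Z$, which are the slats of the $j$-th blind.

\begin{lem}\label{lem:spectrum}
The function $\nu-1$ is a finite linear combination of exponentials $e(\xi t-\eta u)$ with $\xi\in\Z\setminus\{0\}$ and $|\eta|\le4R|\xi|$. Moreover, for $0\le j\le J$ and all $(u,t)$,
\begin{equation}\label{unity}
\sum_{n=1}^{L^j}M_j(u,t+nL^{-j})=1.
\end{equation}
\end{lem}

Consequently $\nu(u,\cdot)$ is $1$-periodic with mean one, and $\int w(t)\nu(u,t)\,dt=1$ for every $u$. Thus $\PP=w(u)w(t)\nu(u,t)\,du\,dt$ is a probability measure. Under $\PP$, the variable $t-uy$ has density
\[
m(x,y)=\int w(u)\,w(x+uy)\,\nu(u,x+uy)\,du .
\]

\begin{lem}\label{lem:conc}
There is an absolute constant $A\ge1$ with the following property. For $0\le j\le J$ and $y\in[v_j+\theta_j/2,\,v_j+\theta_j]$, some compact set $E_y\subset[-A,A]$ satisfies
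\[
|E_y|\le C\theta_j^{3/4},\qquad\int_{E_y}m(x,y)\,dx\ge\tfrac12.
\]
\end{lem}

The last ingredient is a local form of the converse $L\log L$ theorem.

\begin{lem}\label{lem:hilbert}
Let $m,m_0\in L^2(\R)$ be probability densities with $m_0\le1$. If $E\subset[-A,A]$ satisfies $|E|\le\delta\le1$ and $\int_Em\ge\frac12$, then
\[
\int_{-3A}^{3A}|H(m-m_0)|\ge\frac1{2\pi}\log\frac1\delta-C.
\]
\end{lem}

\begin{rem}[Origin of the triple logarithm]
Turning the slats by an angle $\theta$ gains about $\theta\log(1/\theta)$. For $R=1$, the cone condition spreads their mass at an entropy cost of up to $C\theta\log^2(1/\theta)$. The angles $\theta_j\approx1/(j\log^2j)$ keep that cost within \eqref{entropy}, while the gains $1/(j\log j)$ add up to $\log\log J$. Finally, $J$ is a power of $\log(1/\epsilon)$.
\end{rem}

\section{Technical proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
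\textbf{Step 1} (Ridge decomposition). If $d=1$, each $f\in\cL$ is itself a ridge function bounded by $2$, and we pass to Step 3. Let $d\ge2$. Take a Schwartz probability density $\phi$ with spectrum in $B_1$, and set $\phi_\delta=\delta^{-d}\phi(\cdot/\delta)$ and $f_\delta=f*\phi_\delta$. For $\delta=c\epsilon$ we have $\|f-f_\delta\|_\infty\le\epsilon/4$. Fourier inversion in polar coordinates gives
\[
f_\delta(x)=\int_{S^{d-1}}g_u(u\cdot x)\,du,\qquad g_u(t)=\frac12\int_\R|r|^{d-1}\hat f_\delta(ru)\,e(rt)\,dr.
\]
We claim that
\begin{equation}\label{ridge}
\int_{S^{d-1}}\|g_u\|_\infty\,du\le C\rho_d(\epsilon).
\end{equation}
The left-hand side is at most
\[
\|\hat f_\delta\|_1\le C+C\|\nabla f\|_2\Big(\int_{1\le|\xi|\le1/\delta}|\xi|^{-2}d\xi\Big)^{1/2}.
\]
This proves \eqref{ridge} for $d\ge3$.

\smallskip\noindent
\textbf{Step 2} (The plane). Define $h$ by $\hat h=|\xi|\hat f$. It is a combination of Riesz transforms of the derivatives of $f$. Riesz transforms are bounded on $L^2$ and from $L^\infty$ to BMO \cite[Ch.~IV]{Stein93}, so $\|h\|_2+\|h\|_{\rm BMO}\le C$. For $|x|\ge3$, $h(x)$ is a constant multiple of $\int f(x')|x-x'|^{-3}dx'$, so $|h(x)|\le C|x|^{-3}$. Also $2g_u=\pi_u(h*\phi_\delta)$.

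For $\lambda\ge1$, let $h_1=h\one_{B_3\cap\{|h|>\lambda\}}$. The John--Nirenberg inequality gives $|B_3\cap\{|h|>s\}|\le Ce^{-cs}$, hence $\|h_1\|_1+\|h_1\|_2\le Ce^{-c\lambda}$. Since $|h-h_1|\le C\lambda(1+|x|)^{-3}$, every projection of $(h-h_1)*\phi_\delta$ is bounded by $C\lambda$. For the other part, Cauchy--Schwarz yields
\[
\int_{S^1}\|\pi_u(h_1*\phi_\delta)\|_\infty\,du\le2\int_{|\xi|\le1/\delta}\frac{|\hat h_1(\xi)|}{|\xi|}\,d\xi\le C\|h_1\|_1+C\sqrt{\log(1/\delta)}\,\|h_1\|_2.
\]
The choice $\lambda=C\log\log(1/\delta)$ proves \eqref{ridge}.

\smallskip\noindent
\textbf{Step 3} (The activation). Let $Q_0=0,Q_1,Q_2,\dots$ be polynomials forming a dense subset of the unit ball of $C[-1,1]$. Choose disjoint intervals $[\beta_n-\alpha_n,\beta_n+\alpha_n]$ tending to $+\infty$, and put
\[
\sigma_*(\alpha_nt+\beta_n)=(2+Q_n(t))/4\qquad(|t|\le1).
\]
If the intervals are long enough and far enough from each other and from $0$, this extends to a smooth $1$-Lipschitz function as in Assumption \ref{ass}. For $|u|=1$ and $x\in B_R$,
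\[
Q_n(u\cdot x/R)=4\sigma_*(\alpha_nu\cdot x/R+\beta_n)-4\sigma_*(\beta_0).
\]
Replace the ridge integral by a Riemann sum, and each profile on $[-R,R]$ by a multiple of some $Q_n(\cdot/R)$. We obtain a finite NN of cost at most $C\rho_d(\epsilon)$ within $\epsilon/2$ of $f$ on $B_R$. Do this for each member of a finite uniform $\epsilon/2$-net of $\cL$, and let $\Omega$ contain all the inner parameters used. Lemma \ref{lem:dual} concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:one}]
The Rudin--Shapiro signs $r_k$ satisfy $\sup_t|\sum_{k=1}^nr_ke(kt)|\le C\sqrt n$ \cite{Rudin}. By Abel summation, $\sigma_0(t)=\sum_{k\ge1}r_kk^{-1}\cos(2\pi kt)$ converges uniformly. Let $\sigma(t)=\frac12+\sigma_0(4t)/(4\|\sigma_0\|_\infty)$ for $t\ge\frac18$, let $\sigma=0$ on $(-\infty,0]$, and interpolate linearly in between.

For $f\in\cL$, let $F$ be the $1$-periodic Lipschitz function equal to $f(4s)$ for $|s|\le\frac12$. Define a periodic function $g$ by $\hat g(0)=0$ and $\hat g(k)=2|k|r_{|k|}\hat F(k)$. Then $\|g\|_{L^2(0,1)}\le C$, and
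\[
f(x)=\hat F(0)+4\|\sigma_0\|_\infty\int_1^2\sigma\Big(\frac x{16}+\frac s4\Big)g(-s)\,ds\qquad(|x|\le1).
\]
The constant $\hat F(0)$ is a bounded multiple of $\sigma(\frac12)\ge\frac14$. All the inner parameters lie in $\Omega$, so Lemma \ref{lem:dual} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:high}]
Let $\psi$ be the $d$-th derivative of a nonzero function in $C_c^\infty(-1,1)$. Let $\zeta\ne0$ be smooth, radial and supported in $\{\frac14\le|x|\le\frac12\}$. For a maximal $\delta$-separated set $\{u_k\}\subset S^{d-1}$, put
\[
p_k(x)=\delta^{-1}\psi(u_k\cdot x/\delta)\,\zeta(x),\qquad p=\sum_k\pm p_k.
\]
Fix a unit vector $u$, and let $\alpha_k$ be the length of the component of $u_k$ orthogonal to $u$. Integrating by parts $d$ times along that component gives $\|\pi_up_k\|_{\TV}\le C\min\{1,(\delta/\alpha_k)^d\}$. At most $C2^{i(d-1)}$ indices have $\alpha_k\le2^i\delta$. Hence $\|p\|_{\slc}\le C$ for all signs.

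Each point lies in at most $C\delta^{2-d}$ of the supports. Therefore
\[
\sum_kp_k^2\le C\delta^{-d},\qquad\sum_k|\nabla p_k|^2\le C\delta^{-d-2},\qquad\int\sum_kp_k^2\ge c\delta^{-d}.
\]
For independent random signs, Khintchine's inequality gives $\E\|p\|_1\ge c\delta^{-d/2}$ and $\E\|\nabla p\|_1\le C\delta^{-1-d/2}$. So we can choose signs with $\|p\|_1\ge c\delta^{-d/2}+c\delta\|\nabla p\|_1$.

Mollify $\operatorname{sign}p$ at a scale that is a small multiple of $\delta$. The result $s$ satisfies $\int sp\ge\frac12\|p\|_1$ and $|\nabla s|\le C_1/\delta$. Take $f=\delta s/C_1$ and $\delta=4C_1\epsilon$. Then $\int fp-\epsilon\|p\|_1\ge\epsilon\|p\|_1\ge c\epsilon^{1-d/2}$. Dividing $p$ by a constant gives the certificate.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:spectrum}]
Poisson summation gives $LZ_i=\sum_{n\in\Z}\hat\varphi_i(n/L)\,e(nL^i(t-v_iu))$. Thus
\begin{equation}\label{expand}
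\nu=\sum_{k\in\Z^{J+1}}c_k\,e(\xi_kt-\eta_ku),\qquad c_k=\prod_i\hat\varphi_i(k_i/L),\quad\xi_k=\sum_ik_iL^i,\quad\eta_k=\sum_ik_iv_iL^i.
\end{equation}
The \emph{top index} of $k\ne0$ is the largest $j$ with $k_j\ne0$. Call such a $k$ \emph{reduced} if $\hat\varphi_i(k_i/L)\ne0$ for all $i<j$; no condition is placed on $k_j$. Every $k\ne0$ with $c_k\ne0$ is reduced.

Let $k$ be reduced with top index $j\ge1$. Lemma \ref{lem:window}(1) gives $|k_j+k_{j-1}/L|>\kappa_{j-1}|k_j|$. Moreover,
\[
\sum_{i\le j-2}|k_i|L^i\le2L^{j-1}/\kappa\le\kappa L^j/2,\qquad\eta_k-v_{j-1}\xi_k=\theta_{j-1}k_jL^j+\sum_{i\le j-2}(v_i-v_{j-1})k_iL^i.
\]
It follows that
\begin{equation}\label{top}
|\xi_k|\ge\tfrac12\kappa_{j-1}|k_j|L^j,\qquad\tfrac12\theta_{j-1}|k_j|L^j\le|\eta_k-v_{j-1}\xi_k|\le\tfrac32\theta_{j-1}|k_j|L^j.
\end{equation}
If the top index is $0$, then $\xi_k=k_0$ and $\eta_k=0$. In both cases,
\begin{equation}\label{nonzero}
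k\text{ reduced}\quad\Longrightarrow\quad\xi_k\ne0\ \text{ and }\ |\eta_k|\le4R|\xi_k|.
\end{equation}
This proves the first assertion.

The function $L^jM_j$ is the part of \eqref{expand} with $k_i=0$ for $i\ge j$. Averaging over the shifts $nL^{-j}$ keeps only the terms with $\xi_k\in L^j\Z$. For such a term, replace the entry $k_j=0$ by $-\xi_k/L^j$. The new sequence is zero or reduced, and its frequency $\xi$ vanishes. By \eqref{nonzero} it is zero. So only the constant term survives, which is \eqref{unity}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
\textbf{Step 1} (Law of one factor). Expectations refer to $\PP$. For $0\le i\le J$ and integers $|n|\le L\kappa^{-3}$, we claim that
\begin{equation}\label{moments}
\E\,e\big(-nL^i(t-v_iu)\big)=\hat\varphi_i(n/L).
\end{equation}
The left-hand side equals $\sum_kc_k\,\hat w(\xi_k-nL^i)\,\hat w(\eta_k-nv_iL^i)$. A nonzero term has $\xi_k=nL^i$ and $|\eta_k-v_i\xi_k|\le\frac14$. By \eqref{top}, the first condition excludes top indices $\ge i+2$, and the second excludes the top index $i+1$. Subtracting $n$ from $k_i$ therefore gives a sequence that is zero or reduced, with $\xi=0$. By \eqref{nonzero} it is zero, which proves \eqref{moments}.

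\smallskip\noindent
\textbf{Step 2} (The slats remain heavy). Let $\Pi(z)=\sum_{r=1}^{\lceil1/\kappa\rceil}(1-z)^r/r$. On $[0,1]$,
\[
\tfrac12\log\big(1/\max\{z,\kappa\}\big)\le\Pi(z)\le\log(1/z).
\]
The lower bound holds because $\Pi$ decreases to $0$ and $-\Pi'(z)=(1-(1-z)^{\lceil1/\kappa\rceil})/z\ge1/(2z)$ for $z\ge\kappa$. The function $\Pi(\Phi_i(s))$ is a trigonometric polynomial in $s/L$ of degree at most $L\kappa^{-3}$. By \eqref{moments} and $\Phi_i\ge\varphi_i$,
\[
\E\,\Pi(Z_i)=\int\Pi(\Phi_i)\,\varphi_i\le\int\varphi_i\log(1/\varphi_i).
\]
Write $\theta=\theta_j\ge\kappa$. If $M_{j+1}<\theta^{1/4}$, then $\sum_{i\le j}\Pi(Z_i)\ge\frac18\log(1/\theta)$. By \eqref{entropy} and Markov's inequality, this has probability at most $\frac14$.

The variable $u$ has density $w$, and $\nu(u,\cdot)$ has integral one on every unit interval. So there is an absolute constant $A_0\ge1$ with $\PP(\max\{|u|,|t|\}>A_0)\le\frac14$. The compact set
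\[
\mathcal G=\{(u,t):\ |u|,|t|\le A_0,\ M_{j+1}(u,t)\ge\theta^{1/4}\}
\]
has probability at least $\frac12$. Let $E_y$ be its image under $t-uy$, and let $A=2A_0$. It remains to bound $|E_y|$.

\smallskip\noindent
\textbf{Step 3} (Projecting the slats). For $n\in\Z$, let
\[
U_n=\{u:\ |u|\le A_0+1,\ |v_ju+nL^{-j}|\le A_0+1,\ M_j(u,v_ju+nL^{-j})\ge\theta^{1/4}/2\}.
\]
By \eqref{unity}, each $u$ lies in at most $C\theta^{-1/4}$ of these sets. Thus $\sum_n|U_n|\le C\theta^{-1/4}$.

At $(u,t)\in\mathcal G$, both $Z_j$ and $M_j$ are at least $\theta^{1/4}$. Lemma \ref{lem:window}(2) gives $\Phi_j(s)\le C\operatorname{dist}(s,L\Z)^{-2}$. Hence $|t-v_ju-nL^{-j}|\le C\theta^{-1/8}L^{-j-1}$ for some $n$. Since $y-v_j\ge\theta/2$, there is $h$ with $|h|\le C\kappa^{-2}L^{-j-1}\le1$ such that $(u+h,t+yh)$ lies on the line $t=v_ju+nL^{-j}$.

Bernstein's inequality gives $|\Phi_i'|\le2\pi/\kappa$, so $|\nabla M_j|\le CL^j/\kappa$. The displacement therefore changes $M_j$ by at most $C\kappa^{-3}/L\le\theta^{1/4}/2$, and $u+h\in U_n$. It leaves $t-uy$ unchanged. Consequently
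\[
E_y\subset\bigcup_n\big(nL^{-j}-(y-v_j)U_n\big),\qquad|E_y|\le\theta\sum_n|U_n|\le C\theta^{3/4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hilbert}]
The function $\one_E+iH\one_E$ belongs to the Hardy space $H^2$ of the upper half-plane, where its real part is nonnegative. Let $G=\log(1+\delta^{-1/2}(\one_E+iH\one_E))$. Since $|\log(1+z)|\le|z|$ for $\operatorname{Re}z\ge0$, we have $G\in H^2$ and $\|G\|_2\le\sqrt2$. Moreover, $|\operatorname{Im}G|\le\pi/2$ and $\operatorname{Re}G\ge\frac12\log(1/\delta)\one_E$. As $H$ is an isometry and $H\operatorname{Re}G=\operatorname{Im}G$,
\[
\tfrac14\log(1/\delta)-\sqrt2\le\int(m-m_0)\operatorname{Re}G=\int H(m-m_0)\operatorname{Im}G.
\]
Take a smooth cutoff $\one_{[-2A,2A]}\le\zeta\le\one_{[-3A,3A]}$. The part $\zeta\operatorname{Im}G$ contributes at most $\frac\pi2\int_{-3A}^{3A}|H(m-m_0)|$.

For $|x|\ge2A$, the function $\operatorname{Im}G=\arctan(\delta^{-1/2}H\one_E)$ and its derivative are bounded by $C/|x|$. So $r=(1-\zeta)\operatorname{Im}G$ satisfies $\|Hr\|_\infty\le C(\|r\|_2+\|r'\|_2)\le C$. Its contribution $-\int(m-m_0)Hr$ is bounded by a constant.
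\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plane}]
\textbf{Step 1} (A function with prescribed projections). Let $D(u,t)=w(u)w(t)(\nu(u,t)-1)$ and
\[
g(x,y)=\int D(u,x+uy)\,du=m(x,y)-m_0(x,y).
\]
Here $m_0(\cdot,y)$ is a probability density bounded by one. The Fourier transform of $g$ in $x$ is
\begin{equation}\label{ghat}
\hat g(\xi,y)=\hat D(-\xi y,\xi)=\sum_{k\ne0}c_k\,\hat w(\eta_k-\xi y)\,\hat w(\xi-\xi_k).
\end{equation}
By \eqref{nonzero}, it is smooth with compact support in $\{|\xi|\ge\frac34,\ |y|\le6R\}$. Let $H$ act in $x$, and put
\[
q=Hg,\qquad p^0=(2\pi)^{-1}\partial_xq.
\]
These are real Schwartz functions supported in $\{|y|\le6R\}$. The image of $p^0$ under $(x,y)\mapsto x+uy$ has Fourier transform
\[
\int|\xi|\,\hat D(-\xi y,\xi)\,e(-u\xi y)\,dy=\int\hat D(\alpha,\xi)\,e(\alpha u)\,d\alpha.
\]
So this image is $D(u,\cdot)$, and
\begin{equation}\label{proj}
\|D(u,\cdot)\|_1\le2w(u).
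\end{equation}
The image of $p^0$ under $(x,y)\mapsto y$ is zero.

The sum \eqref{ghat} has at most $(3L/\kappa)^{J+1}$ nonzero terms, with $|c_k|\le1$ and $|\xi_k|\le2L^{J+1}/\kappa$. Also $R\le1/\kappa\le L$. Thus the diameter of the support of $\hat g$, and its derivatives up to order four, are bounded by $L^{CJ}$. For a large absolute constant $C_1$, the number $\Lambda=L^{C_1J}$ therefore satisfies
\begin{equation}\label{size}
\|\nabla q\|_\infty\le\Lambda,\qquad\iint(1+x^2)|p^0|\le\Lambda.
\end{equation}

\smallskip\noindent
\textbf{Step 2} (A test function). Let $Q=[-3A,3A]\times[0,1]$. The intervals of $y$ in Lemma \ref{lem:conc} are disjoint subsets of $[0,1]$. Apply Lemma \ref{lem:hilbert} at each such $y$; its conclusion is trivial if $\delta=C\theta_j^{3/4}>1$. Integration in $y$ gives
\[
\iint_Q|q|\ge cS-C.
\]
Take a fixed smooth cutoff $\zeta$ with $\one_Q\le\zeta\le\one_{Q'}$, where $Q'=[-4A,4A]\times[-1,2]$. Take $\zeta_0\in C_c^\infty(-1,1)$ with integral one. Define
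\[
s=\frac{\zeta q}{\sqrt{1+q^2}},\qquad\bar s(y)=\int s(x,y)\,dx,\qquad F(x,y)=\int_{-\infty}^x\big(\bar s(y)\zeta_0(x')-s(x',y)\big)\,dx'.
\]
Then $F$ is smooth and supported in $Q'$, with $|\partial_xF|\le C$ and $|\partial_yF|\le C\Lambda$. We have $sq\ge(|q|-1)\one_Q$, and $|\int\zeta_0q\,dx|\le2\|H\zeta_0\|_\infty$ for every $y$. Hence
\begin{equation}\label{pair}
2\pi\iint Fp^0=\iint sq-\iint\bar s\,\zeta_0\,q\ge cS-C.
\end{equation}
We may assume that the right-hand side is positive, since otherwise the zero certificate suffices.

\smallskip\noindent
\textbf{Step 3} (A fan of thin copies). The function $F$ has a large derivative in $y$. We remove this defect by compressing it in $x$ and using many sheared copies. Put $\tau=1/\Lambda$. For the integers $n\ge0$ with $u_n:=12A\tau n\le1$, define
\[
T_n(x,y)=(\tau x-u_n(y+2),\,y),\qquad f_n=\tau F\circ T_n^{-1},\qquad p_n=(T_n)_\#\big(p^0\one_{\{|x|\le\Lambda\}}\big).
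\]
The number of copies lies between $1/(12A\tau)$ and $2/\tau$. In the image coordinates $(X,Y)$,
\[
\nabla f_n=(\partial_xF,\ u_n\partial_xF+\tau\partial_yF)\circ T_n^{-1},
\]
so $|\nabla f_n|\le C$. The support of $f_n$ lies in $\{-1\le Y\le2,\ |X+u_n(Y+2)|\le4A\tau\}$. These sets are pairwise disjoint, because $Y+2\ge1$, and they lie in $B_6$. Each $p_n$ is supported in $B_{11R}$.

Let $f=\sum_n\pm f_n$ and $p=\sum_n\pm p_n$, with the same signs in both sums. Then $f$ is $C$-Lipschitz. The form $X+uY$, composed with $T_n$, equals
\[
\tau\Big(x+\frac{u-u_n}\tau\,y\Big)-2u_n.
\]
By \eqref{size}, truncation removes total variation at most $\tau$ from each copy. By \eqref{proj}, the image of $p$ under $X+uY$ thus has total variation at most
\[
\sum_n\Big(2w\Big(\frac{u-u_n}\tau\Big)+\tau\Big)\le C.
\]
For the form $Y$, only the truncation errors contribute. Hence $\|p\|_{\slc}\le C$ for all signs.

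For independent random signs the cross terms have mean zero, so the mean of $\int f\,dp$ is $\sum_n\tau\iint Fp^0$. By \eqref{pair}, some choice of signs gives $\int f\,dp\ge cS-C$.

\smallskip\noindent
\textbf{Step 4} (Conclusion). Since $L\le J^C$ and $J=\lceil\sqrt{\log(1/\epsilon)}\,\rceil$, we have
\[
\|p\|_{\TV}\le2\Lambda^2\le\exp(CJ\log J)\le1/\epsilon
\]
for small $\epsilon$. Shrink the plane by the factor $11$, and divide $f$ and $p$ by absolute constants. We obtain a certificate on $B_R$ of value at least $cS-C$, and \eqref{gain} completes the proof.
\end{proof}

\section{Conclusion and perspectives}\label{sec:end}

\textit{Conclusion.} A well-chosen activation makes the cost of Lipschitz data bounded in dimension one, and in no other dimension. For $d\ge3$, no activation improves the order obtained from cosines. In the plane, the Fourier bound $\sqrt{\log(1/\epsilon)}$ can be reduced to $\log\log(1/\epsilon)$, and this is the best bound that is uniform in the location of the features.

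\medskip
\textit{Perspectives.} The main remaining question is the order of $\cC_2(\epsilon,1)$, and with it that of $W_2$ in Corollary \ref{cor:CW}. Our bounds differ by one iteration of the logarithm. Theorem \ref{thm:plane} shows that any better upper bound must use the boundedness of the feature domain. A second question is how large $\Omega$ must be for a $1$-Lipschitz activation to attain the optimal cost.

\appendix
\section{Construction of the windows}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:window}]
Deleting the forbidden frequencies from $\one_{[0,1]}$ creates negative tails. We first move a little mass into positive tails that dominate them. Write $\|x\|=\operatorname{dist}(x,\Z)$. Fix an even smooth function $\vartheta$ with $\one_{[-1,1]}\le\vartheta\le\one_{[-2,2]}$. The absolute constants $B,B'\ge1$ and $z_0\le\frac18$ will be chosen in Step 4. Until then, $c$ and $C$ do not depend on them. We assume $\kappa<z_0$.

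\smallskip\noindent
\textbf{Step 1} (Two kernels). For $0<\gamma\le\frac18$, define $\chi$ by $\hat\chi=\hat w+(1-\hat w)\vartheta(\cdot/\gamma)$. Then $\chi$ is real and even, $\hat\chi=1$ on $[-\gamma,\gamma]$, and $\operatorname{supp}\hat\chi\subset[-\frac14,\frac14]$. Since $1-\hat w$ vanishes to second order at $0$, we have $|\chi(x)-w(x)|\le C\gamma^3(1+\gamma|x|)^{-3}$. Therefore $\int_0^Tx|\chi-w|\,dx\le C\gamma\min\{T^2,1\}$. Fix $\gamma$ so small that
\begin{equation}\label{chi}
\int_0^Tx\chi(x)\,dx\ge c\min\{T^2,1\}\qquad(T>0).
\end{equation}
Let $\Psi(x)=\int_x^\infty s\,w(\gamma s/2)\,ds$. This is an even, positive Schwartz function, nonincreasing on $[0,\infty)$, with spectrum in $[-\gamma/8,\gamma/8]$.

\smallskip\noindent
\textbf{Step 2} (Positive tails). Define
\[
\Psi_z(x)=\sum_{n\in\Z}\Psi\Big(\frac{z(x-n)}\kappa\Big),\qquad\alpha(x)=\int_\kappa^{z_0}\Psi_z(x)\,dz,\qquad\beta(x)=\int_\kappa^{z_0}\Psi_z(x)\,z\chi(zx)\,dz.
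\]
The periodic function $\Psi_z$ has Fourier coefficients $(\kappa/z)\hat\Psi(\kappa k/z)$, which vanish unless $8\kappa|k|\le\gamma z$. The plateau and the support of $\hat\chi$ then give
\begin{equation}\label{flat}
\hat\beta(\xi)=\hat\alpha(k)\qquad\text{if }k\in\Z\text{ and }|\xi-k|\le\min\{8\kappa|k|,\tfrac12\},
\end{equation}
where $\hat\alpha(k)$ is a Fourier coefficient. For $z\ge\kappa$, we have $|\Psi_z^{(r)}(x)|\le C\|x\|^{-r}$ for $0\le r\le3$, and $\int_0^1\Psi_z=\kappa\hat\Psi(0)/z$. Also $\sum_nz|\chi(z(x+n))|\le C$ for $z\le1$. Consequently
\begin{equation}\label{ab}
|\alpha^{(r)}(x)|\le Cz_0\|x\|^{-r},\qquad|\beta(x)|\le\frac C{1+x^2},\qquad\int_0^1\alpha+\|\beta\|_1\le C\kappa\log\frac1\kappa.
\end{equation}
Put $T(x)=\min\{z_0,\ \kappa/\|x\|,\ 1/|x|\}$. We claim that
\begin{equation}\label{beta}
\beta(x)\ge c\,T(x)^2-C\min\{\kappa^2,x^{-2}\}.
\end{equation}
For $|x|\ge1/\kappa$, this follows from \eqref{ab}. Otherwise, extend the integral defining $\beta$ to $z\in[0,z_0]$. This changes it by $O(\kappa^2)$, since $\Psi_z=\kappa\hat\Psi(0)/z$ for $z\le\kappa$.

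Each weight $z\mapsto\Psi(z(x-n)/\kappa)\one_{[0,z_0]}(z)$ is nonincreasing, hence a positive mixture of indicators $\one_{[0,T']}$. By \eqref{chi}, $\int_0^{T'}z\chi(zx)\,dz\ge c\min\{T',1/|x|\}^2$. So every $n$ contributes a nonnegative amount. For the integer nearest to $x$, the weight is at least $\Psi(1)$ on $[0,\min\{z_0,\kappa/\|x\|\}]$, and the contribution is at least $cT(x)^2$. This proves \eqref{beta}.

\smallskip\noindent
\textbf{Step 3} (Deleting frequencies). Assume $Bz_0\le1$, and put
\[
\varphi^0=(1-B\alpha)\one_{[0,1]}+B\beta.
\]
Let $K_1$ be the largest power of two with $\kappa K_1\le z_0$, and let $K$ run over $1,2,4,\dots,K_1$. Set
\[
\varrho(\xi)=\vartheta(\xi)-\vartheta(2\xi),\qquad P_K(x)=\sum_{k\in\Z}\varrho(k/K)e(kx),\qquad\hat h_K(\xi)=\vartheta\Big(\frac\xi{2\kappa K}\Big).
\]
The Fourier transform of $h_KP_K$ is $\sum_k\varrho(k/K)\hat h_K(\xi-k)$, and only $K/2\le|k|\le2K$ occur. Its sum over $K$ equals one when $|\xi-k|\le\kappa|k|$ with $1\le|k|\le K_1$.

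By \eqref{flat}, $\beta*(h_KP_K)(x)=h_K(x)\int_0^1\alpha(s)P_K(x-s)\,ds$. Since $P_K$ has mean zero, it follows that
\[
\varphi^0*(h_KP_K)(x)=\int_0^1G(s)P_K(x-s)\,ds,\qquad G(s)=(1-B\alpha(s))\big(h_K(x-s)-h_K(x)\big).
\]
Write $z=\kappa K$ and $b=z^2(1+z|x|)^{-3}$. Extend $G$ periodically from $(0,1)$. By \eqref{ab}, $|G^{(r)}(s)|\le Cb\|s\|^{-r}$ for $0\le r\le3$ and $s\notin\Z$. The last integral equals $\int_\R G(s)K\check\varrho(K(x-s))\,ds$, so it is $O(b)$.

All moments of the Schwartz function $\check\varrho$ vanish. We may therefore subtract from $G$ its Taylor polynomial of degree two at $x\notin\Z$. The remainder is at most $Cb|s-x|^3/\|x\|^3$, by Taylor's formula when $|s-x|\le\|x\|/2$ and by the triangle inequality otherwise. Thus
\[
|\varphi^0*(h_KP_K)(x)|\le Cz^2(1+z|x|)^{-3}(1+z\|x\|/\kappa)^{-3}.
\]
The right-hand side has integral $O(\kappa)$. Summing over the dyadic values $z\le z_0$, we find that $\Delta=\sum_K\varphi^0*(h_KP_K)$ satisfies
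\begin{equation}\label{Delta}
|\Delta(x)|\le C\,T(x)^2,\qquad\|\Delta\|_1\le C\kappa\log(1/\kappa).
\end{equation}

\smallskip\noindent
\textbf{Step 4} (Positivity). Let $w_1$ be the convolution of $w$ with $(1+x^2)^{-1}$. Then $\kappa^2w_1(\kappa x)$ is comparable to $\min\{\kappa^2,x^{-2}\}$, has integral $O(\kappa)$, and has spectrum in $[-\kappa/4,\kappa/4]$. Put
\[
\varphi^1(x)=\varphi^0(x)-\Delta(x)+B'\kappa^2w_1(\kappa x).
\]
Choose $B$ large, then $B'$ large, and then $z_0$ so small that $Bz_0\le1$ and $B\alpha\le1$. By \eqref{beta} and \eqref{Delta}, $\varphi^1\ge0$. Its Fourier transform vanishes on the intervals in (1) with $|k|\le K_1$.

Let $\varphi$ be the convolution of $\varphi^1$ with $K_1w(K_1\cdot)$, normalized to have integral one. Its spectrum lies in $[-K_1/4,K_1/4]$, so (1) also holds for $|k|>K_1$. From \eqref{ab}, \eqref{Delta} and $1/K_1\le C\kappa$, we obtain (2) and
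\begin{equation}\label{close}
\|\varphi-\one_{[0,1]}\|_1\le C\kappa\log(1/\kappa).
\end{equation}

\smallskip\noindent
\textbf{Step 5} (Entropy). By (1) and Poisson summation, $\varphi\le1$. Where $\varphi\ge\kappa^4$,
\[
\varphi\log(1/\varphi)\le4\log(1/\kappa)\min\{\varphi,1-\varphi\}\le4\log(1/\kappa)\,|\varphi-\one_{[0,1]}|.
\]
Elsewhere, $\varphi\log(1/\varphi)\le C\varphi^{7/8}\le C\kappa\varphi^{5/8}$, whose integral is $O(\kappa)$ by (2). Now (3) follows from \eqref{close}.
\end{proof}

\end{document}
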